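# Minimax Gradient-Variation Regret for Online Learning with Partial Derivatives and Gradient Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of online linear optimization in $\mathbb R^n$ when the loss vectors have squared variation at most $V$ and the learner sees $k$ linear measurements of each. Let $N=n/k$. For long horizons, the regret is of order $N+N^{3/2}\sqrt V$ if the measurements are partial derivatives, and of order $N+N^{7/6}V^{1/6}+\sqrt{NV}$ if their directions are chosen freely. The second rate is attained on every convex body by coupling a long proximal step with a short mirror step, as in accelerated coordinate descent. As a consequence, we close the gap in the gradient-variation regret of two-point bandits with linear losses, for every value of $V$.

## 1 Introduction

Online learning is easier when the data drift slowly. A learner that sees whole gradients can keep its regret of order $1+\sqrt V$, where $V$ is the sum of squared differences between consecutive gradients. In large models a whole gradient may be too costly to compute or transmit, and one of two substitutes is used.

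1. The learner reads a few partial derivatives per round, as coordinate descent methods do.
2. The learner reads a few directional derivatives of its choice, that is, a sketch of the gradient. Forward-mode differentiation, linear compression and two-point bandit feedback are of this kind.

With $k$ measurements in $n$ dimensions, both substitutes multiply the worst-case regret by $\sqrt{n/k}$. Their price for slowly drifting data has remained open. Already for $k=1$, the known upper and lower bounds on the coefficient of $\sqrt V$ are $n^{3/2}$ and $n^{1/2}$.

We find both prices, and they are different. Our algorithm for sketches builds on the accelerated coordinate methods of Bhandari and Singh [3]. There, one partial gradient drives two updates whose lengths scale separately with the dimension: a proximal step, which gives the point that is played, and a mirror step, which accumulates information. We make the proximal step so long that its gain pays for the sampling noise of the mirror step. The constraints may block this step. We show that its Lagrange multiplier then estimates the gradient well enough to remove the noise that is left unpaid.

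### 1.1 Related Work

Chiang et al. [10] introduced gradient-variation bounds, and Rakhlin and Sridharan [19] developed the general optimistic method behind them. Chiang, Lee and Lu [9] treated two-point feedback and obtained the leading term $n^{3/2}\sqrt V$ for linear losses. Yu, Yan and Zhao [20] extended this rate to smooth convex losses, up to logarithms, and pointed to its distance from the $\Omega(\sqrt{nT})$ lower bound of Duchi et al. [11]. Both [9] and [20] use only differences along coordinate axes, and their rate is the best we know of for linear losses. Hanzely et al. [13] studied a similar estimator for general sketches. Acharya et al. [2] proved worst-case lower bounds for coordinate feedback.

For multi-armed bandits, Bubeck et al. [7] biased the play toward the last arm and used the resulting gain to cancel estimation variance. Zhang [21] showed that this gives regret $\tilde O(n+\sqrt{nQ})$ with $n$ arms and squared $\ell_\infty$ path length $Q$. Our long step serves the same purpose. Our lower bound shows that a rate of this shape is impossible on the Euclidean ball.

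The two-step scheme of [3] descends from Hu et al. [14]; we use its design but none of its theorems. Sampling in the metric of a barrier is due to Abernethy et al. [1]. Our geometric tools are the entropic barrier [6, 8] and the estimates of Bizeul and Klartag [4] and E. Milman [17] for log-concave measures.

### 1.2 Our Contribution

For a horizon $T$, let $N=n/k$ and
$$
\begin{aligned}
\Psi_{\rm pd}&=\min\{T,\ \sqrt{NT},\ N+N^{3/2}\sqrt V\},\\
\Psi_{\rm sk}&=\min\{T,\ \sqrt{NT},\ N+N^{7/6}V^{1/6}+\sqrt{NV}\}.
\end{aligned}
$$

1. With partial derivatives, the minimax regret is $\Psi_{\rm pd}$ up to a logarithmic factor, and up to constants when $T\le e^n$. The new part is the lower bound. It shows that no method using only partial derivatives can improve the exponent $3/2$ of [9, 20].
2. With sketches, regret $\tilde O(\Psi_{\rm sk})$ is attainable on every convex body. For $k=1$ this improves on $n^{3/2}\sqrt V$ by a factor of up to $n$, ignoring logarithms.
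3. The rate $\Psi_{\rm sk}$ is optimal, already on the Euclidean ball. The term $N^{7/6}V^{1/6}$ is the largest of its three summands throughout $1/N\le V\le N^2$.
4. Taking $N=n$ gives the minimax regret of two-point bandits with linear losses.

## 2 The Learning Problems

Let $n\ge2$ and $1\le k\le n$. Let $K$ be a convex body in the Euclidean unit ball $\mathbb B\subset\mathbb R^n$. An oblivious adversary fixes $g_1,\dots,g_T\in\mathbb B$ with
$$\sum_{t=2}^T\|g_t-g_{t-1}\|^2\le V .$$
The learner knows $K$, $T$ and $V$, and may randomize. In round $t$ it plays $x_t\in K$ and then measures $g_t$. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\langle g_t,x_t\rangle-\min_{x\in K}\sum_{t=1}^T\langle g_t,x\rangle .$$
The minimax regret is $\sup_K\inf_{\rm learner}\sup_{(g_t)}R(T)$.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines, $\ell=\ln(enT)$, and $Z\sim\mathcal N(0,I_n)$. We use the three-point inequality: if $D$ is a Bregman divergence and $z^+$ minimizes $\langle a,\cdot\rangle+D(\cdot,z)$ over a convex set containing $x$, then
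$$\langle a,z^+-x\rangle\le D(x,z)-D(x,z^+)-D(z^+,z).\tag{1}$$

### 2.1 Partial Derivatives

In each round the learner selects $k$ coordinates, in any adaptive way, and observes those entries of $g_t$. We write $\mathcal R_{\rm pd}$ for the minimax regret. Theorem 1 in Section 3 bounds it from above, and Theorem 3 in Section 5 from below.

### 2.2 Gradient Sketches

In each round the learner selects $k$ arbitrary vectors and observes their inner products with $g_t$. We write $\mathcal R_{\rm sk}$ for the minimax regret, so that $\mathcal R_{\rm sk}\le\mathcal R_{\rm pd}$. Theorem 2 in Section 4 bounds it from above, and Theorem 3 from below.

## 3 Optimistic Randomized Coordinate Descent

The following is the method of [9], applied to groups of coordinates. We include its short analysis because we need every $k$. Split the coordinates into $N_0=\lceil N\rceil$ groups of size at most $k$. Let $Q_t$ project onto an independent, uniformly chosen group, and let $\Pi_K$ be the Euclidean projection onto $K$.

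> **Algorithm 1.** Start from $z_1\in K$ and $m_1=0$. In round $t$:
>
> 1. Play $x_t=\Pi_K(z_t-\eta m_t)$ and observe $Q_tg_t$.
> 2. Set $\hat g_t=m_t+N_0Q_t(g_t-m_t)$.
> 3. Set $z_{t+1}=\Pi_K(z_t-\eta\hat g_t)$ and $m_{t+1}=m_t+Q_t(g_t-m_t)$.

**Theorem 1.** $\mathcal R_{\rm pd}\le C\,\Psi_{\rm pd}$.

*Proof.* Apply (1) to $z_{t+1}$ with comparator $x$, and to $x_t$ with comparator $z_{t+1}$. Adding these and using Young's inequality gives
$$\langle\hat g_t,x_t-x\rangle\le\frac{\|x-z_t\|^2-\|x-z_{t+1}\|^2}{2\eta}+\frac\eta2\|\hat g_t-m_t\|^2 .$$
The estimate $\hat g_t$ is conditionally unbiased. Hence $R(T)\le2/\eta+\frac{\eta N_0}2\sum_te_t$, where $e_t=\mathbb E\|g_t-m_t\|^2$.

Since $g_{t+1}-m_{t+1}=(I-Q_t)(g_t-m_t)+(g_{t+1}-g_t)$,
$$e_{t+1}\le\Big(1-\frac1{2N_0}\Big)e_t+3N_0\|g_{t+1}-g_t\|^2 .$$
Thus $\sum_te_t\le2N_0(1+3N_0V)$, and tuning $\eta$ gives $C(N+N^{3/2}\sqrt V)$. Keeping $m_t=0$ instead gives $2\sqrt{N_0T}$. Every learner has regret at most $2T$. ∎

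## 4 Online Accelerated Sketched Descent

Let $\varphi$ be the entropic barrier of $K$, that is, the Fenchel conjugate of $\theta\mapsto\ln\int_Ke^{\langle\theta,x\rangle}dx$. Let $z_1$ be its minimizer, and define
$$\psi=\varphi+\tfrac n2\|\cdot\|^2,\qquad K'=z_1+(1-\tfrac1T)(K-z_1),$$
$$S_z=(\nabla^2\psi(z))^{-1/2},\qquad L_z=S_z^{-1}(K-z).$$
From now on $D$ is the Bregman divergence of $\psi$. Then $\|S_z\|\le n^{-1/2}$ and $D(x,z)\ge\frac n2\|x-z\|^2$. For a convex body $L$ with $0$ in its interior, $\|\cdot\|_L$ is its gauge and $h_L$ its support function.

The algorithm works in blocks of $B$ rounds, where $B$ is a multiple of four. Each quarter of a block provides $b=kB/4$ measurements. One quarter serves the long step and one serves the short step. The other two measure the drift of the gradient over two blocks, which is the delay between a mirror step and its effect on the play.

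> **Algorithm 2 (OASD).** Input: $B$, a long step size $\rho$ and a short step size $\eta$. Set $y_0=z_1$. In block $j=1,2,\dots$, write $S=S_{z_j}$ and $L=L_{z_j}$.
>
> 1. **Play** $y_{j-1}$ in every round of the block.
> 2. **Sample.** Label the four quarters $1,\dots,4$ in uniformly random order. Let $g^{(q)}_{j,1},\dots,g^{(q)}_{j,b}$ list the loss vectors of quarter $q$, each repeated $k$ times. Draw independent standard Gaussian vectors $a_{j,i},u_{j,i},\nu_{j,i}$ for $i\le b$.
> 3. **Observe** $\langle Sa_{j,i},g^{(1)}_{j,i}\rangle$, $\langle Su_{j,i},g^{(2)}_{j,i}\rangle$, $\langle\nu_{j,i},g^{(3)}_{j,i}\rangle$ and, if $j\ge3$, $\langle\nu_{j-2,i},g^{(4)}_{j,i}\rangle$.
> 4. **Long step.** Let $A$ have rows $a_{j,i}^\top/\sqrt b$, and let $s_i=\langle Sa_{j,i},g^{(1)}_{j,i}\rangle/\sqrt b$. Set
> $$v=\arg\min\Big\{\langle s,v\rangle+\frac{\|v\|^2}{2\rho}:A^\top v\in L\Big\},\qquad y_j=z_j+SA^\top v .$$
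> Take the multiplier $m$ of least norm that satisfies
> $$v=-\rho(s-Am),\qquad\langle-m,A^\top v\rangle=h_L(-m).\tag{2}$$
> Let $m_j$ be the projection of $m$ onto $n^{-1/2}\mathbb B$.
> 5. **Short step.** With $\hat\Delta_1=\hat\Delta_2=0$, set
> $$\hat g_j=S^{-1}\Big[m_j+\frac1b\sum_iu_{j,i}\langle u_{j,i},Sg^{(2)}_{j,i}-m_j\rangle\Big],$$
> $$\hat\Delta_j=\frac1b\sum_i\nu_{j-2,i}\langle\nu_{j-2,i},g^{(4)}_{j,i}-g^{(3)}_{j-2,i}\rangle\qquad(j\ge3),$$
> $$z_{j+1}=\arg\min_{x\in K'}\{\eta\langle\hat g_j+\hat\Delta_j,x\rangle+D(x,z_j)\}.$$

The point $y_j$ lies in $K$ by construction. Equations (2) are the optimality conditions for $v$, and a multiplier exists because $0$ is interior to $L$.

We rely on the following known results.

**(F1)** [6, 8] The function $\varphi$ is an $n$-self-concordant barrier. For $z$ interior to $K$, let $X_z$ have density proportional to $e^{\langle\nabla\varphi(z),x\rangle}$ on $K$. Then $X_z$ has mean $z$ and covariance $\Sigma_z=\nabla^2\varphi(z)^{-1}$. By conjugacy, the Bregman divergence of $\varphi$ is
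$$D_\varphi(x,z)=\sup_\theta\{\langle\theta,x-z\rangle-\ln\mathbb Ee^{\langle\theta,X_z-z\rangle}\}.$$

**(F2)** [18] Write $\|h\|_z^2=h^\top\nabla^2\varphi(z)h$. Self-concordance has these consequences:

- If $\|h\|_z\le1$, then $z+h\in K$.
- If $x\in K$ and $\langle\nabla\varphi(z),x-z\rangle\ge0$, then $\|x-z\|_z\le3n$.
- If $x\in K'$, then $\varphi(x)-\varphi(z_1)\le n\ln T$.
- With $d=S_z^{-1}(x-z)$, we have $D(x,z)\ge\|d\|-\ln(1+\|d\|)$.

**(F3)** [4, Theorem 1.5 and (10)] If $X$ is isotropic and log-concave in $\mathbb R^n$, then $\mathbb E\|Z\|_L\le C\ln n\cdot\mathbb E\|X\|_L$ for every gauge.

**(F4)** [17, Theorem 1.3] For such $X$ and $1\le p\le n$,
$$\mathbb E_Z\big(\mathbb E_X|\langle Z,X\rangle|^p\big)^{1/p}\le C\sqrt{np}\,\ln^2(1+n).$$

**(F5)** [5, Section 2.4] A real log-concave variable $Y$ satisfies $\|Y\|_{L^q}\le C_0\frac qp\|Y\|_{L^p}$ for $q\ge p\ge1$, where $C_0\ge1$ is absolute.

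**(F6)** [12] If $G$ is a $b\times n$ standard Gaussian matrix and $\Omega$ is a closed set of unit vectors, then
$$\mathbb E\min_{u\in\Omega}\|Gu\|\ge\sqrt{b-1}-\mathbb E\max_{u\in\Omega}\langle Z,u\rangle .$$

We begin with the geometry of $\psi$. Parts (b) and (c) below allow random steps that are much longer than self-concordance alone would permit.

**Lemma 1.** Let $z\in K'$.

(a) We have $D(z,z_1)\le2n\ell$, and $\|S_z^{-1}(x-z)\|\le20n^2T$ for all $x\in K$.

(b) We have $\mathbb E\|Z\|_{L_z}\le w:=C_1\ell$, where $C_1\ge1$ is absolute.

(c) For each $p\in(0,n]$ there is a norm $|\cdot|$ with $\mathbb E|Z|\le C\ell^2\sqrt n$ such that, for all $\xi\in\mathbb R^n$ and $x\in K'$,
$$\langle\xi,S_z^{-1}(x-z)\rangle\le|\xi|\Big(\sqrt p+\frac{D(x,z)}{\sqrt p}\Big).$$

*Proof.* (a) Since $\nabla\varphi(z_1)=0$, (F2) gives $D(z,z_1)\le n\ln T+2n$ and $\|x-z\|_{z_1}\le6n$. Hence $z_1\pm(x-z)/(6n)\in K$. By the definition of $K'$, it follows that $z\pm(x-z)/(6nT)\in K$. One of these two displacements has nonnegative inner product with $\nabla\varphi(z)$, so $\|x-z\|_z\le18n^2T$. The quadratic part of $\psi$ adds at most $2\sqrt n$.

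(b) The vector $X=\Sigma_z^{-1/2}(X_z-z)$ is isotropic and log-concave, and it lies in $L^0=\Sigma_z^{-1/2}(K-z)$. So (F3) gives $\mathbb E\|Z\|_{L^0}\le C\ln n$.

The matrix $\Gamma=\Sigma_z^{-1/2}S_z$ is a contraction, because $S_z^{-2}=\Sigma_z^{-1}+nI$. Thus $Z$ is distributed as $\Gamma Z$ plus an independent centered Gaussian, and Jensen's inequality gives
$$\mathbb EF(\Gamma Z)\le\mathbb EF(Z)\quad\text{for convex }F.\tag{3}$$
The claim follows from $\|Z\|_{L_z}=\|\Gamma Z\|_{L^0}$.

(c) Write $D=D(x,z)$ and $d=S_z^{-1}(x-z)$. The last item of (F2) implies $\|d\|\le D+\sqrt{2D}$. For $p<1$, the norm $|\xi|=2\|\xi\|$ therefore works.

For $p\ge1$, we split
$$\langle\xi,d\rangle=\langle\Sigma_z^{-1}S_z\xi,x-z\rangle+n\langle S_z\xi,x-z\rangle .$$
The second term is at most $\|\xi\|\sqrt{2D}\le\|\xi\|(\sqrt p+D/\sqrt p)$.

For the first term we use the familiar link between moments and the Laplace transform (see [16]). For $\xi\ne0$, let
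$$Y=\langle\Sigma_z^{-1}S_z\xi,X_z-z\rangle=\langle\Gamma\xi,X\rangle,\qquad\lambda=\frac{p}{2eC_0\|Y\|_{L^p}} .$$
Expand the exponential, and use (F5) and $q!\ge(q/e)^q$ for the terms with $q>p$. This gives
$$\mathbb Ee^{\lambda Y}\le\sum_{q\le p}\frac{(p/2)^q}{q!}+\sum_{q>p}2^{-q}\le e^{p/2}+1\le e^p .$$
By (F1) and $D_\varphi\le D$, the first term is at most $(D+p)/\lambda$. So we may take
$$|\xi|=\|\xi\|+\frac{2eC_0}{\sqrt p}\,\|\langle\Gamma\xi,X\rangle\|_{L^p}.$$
Inequality (3) and (F4) bound $\mathbb E|Z|$ as claimed. ∎

The next lemma is the central one. Up to an error due to drift, the long step gains a fixed multiple of the squared error of its own multiplier.

**Lemma 2.** Assume that
$$256\ell\le b\le n,\qquad0<\rho\le\frac{\sqrt{nb}}{8w}.\tag{4}$$
Fix $z\in K'$ and vectors $\gamma,\gamma_1,\dots,\gamma_b\in n^{-1/2}\mathbb B$ with $\|\gamma_i-\gamma\|\le\delta$. Perform the long step with $L=L_z$, independent standard Gaussian $a_i$, and $s_i=\langle a_i,\gamma_i\rangle/\sqrt b$. Let $\bar m$ be the projected multiplier. Then
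$$\mathbb E\langle\gamma,A^\top v\rangle\le-\frac\rho8\,\mathbb E\|\gamma-\bar m\|^2+\frac{\rho\delta^2}2+\frac1T .$$

*Proof.* Put $e=s-A\gamma$, $\sigma=s-Am$ and $h=h_L(-m)\ge0$. Then $\mathbb E\|e\|^2\le\delta^2$ and $A(\gamma-m)=\sigma-e$. From (2) we obtain
$$\langle\gamma,A^\top v\rangle=-h-\rho\langle\sigma-e,\sigma\rangle\le-h-\frac\rho2\|A(\gamma-m)\|^2+\frac\rho2\|e\|^2,\tag{5}$$
$$h=\rho\langle s-\sigma,\sigma\rangle\le\rho\|s\|^2/4.\tag{6}$$

Let $\beta=\sqrt b/(8w)$, and let $\hat\gamma$ be a unit vector with $\gamma\in\mathbb R\hat\gamma$. Let $\Omega$ be the set of unit vectors of the form $t\hat\gamma+x$, where $t\in\mathbb R$ and $h_L(x)\le\beta$. If $P$ projects onto $\hat\gamma^\perp$, then every $u\in\Omega$ satisfies
$$\langle Z,u\rangle=\langle Z,\hat\gamma\rangle\langle\hat\gamma,u\rangle+\langle PZ,x\rangle\le|\langle Z,\hat\gamma\rangle|+\beta\|PZ\|_L .$$
By Jensen's inequality and Lemma 1(b), the right side has mean at most $1+\sqrt b/8$. Since $b\ge256$, (F6) gives $\mathbb E\min_{u\in\Omega}\|Au\|\ge3/4$. Also $\mathbb E\|s\|\le n^{-1/2}$. By Gaussian concentration, the event
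$$\mathcal G=\Big\{\min_{u\in\Omega}\|Au\|\ge\tfrac12,\quad\|s\|\le2n^{-1/2}\Big\}$$
fails with probability at most $e^{-b/32}+e^{-b/2}\le2/T$.

Suppose that $\mathcal G$ holds. Either $\|\gamma-m\|\le h/\beta$, or $(\gamma-m)/\|\gamma-m\|$ belongs to $\Omega$. In both cases
$$\|\gamma-m\|^2\le4\|A(\gamma-m)\|^2+h^2/\beta^2 .$$
Inequality (6) gives $h\le\rho/n$, and (4) gives $\rho^2\le n\beta^2$. Hence $\rho h^2/\beta^2\le h$. Substituting in (5), and using $\|\gamma-\bar m\|\le\|\gamma-m\|$,
$$\langle\gamma,A^\top v\rangle+\frac\rho8\|\gamma-\bar m\|^2\le\frac\rho2\|e\|^2 .$$
Outside $\mathcal G$, the same inequality holds with an extra term $\rho/(2n)\le1/2$, by (5) and $\|\gamma-\bar m\|^2\le4/n$. Taking expectations completes the proof. ∎

We now bound the cost of the noise in the short step.

**Lemma 3.** There is an absolute constant $C_2\ge1$ with the following property. Fix $z\in K'$ and vectors $r_1,\dots,r_b$ of norm at most $r\le2/\sqrt n$. For independent standard Gaussian $u_i$, put
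$$\xi=\frac1b\sum_i(u_iu_i^\top-I)r_i,\qquad\tau=C_2\ell^3r\sqrt{n/b}.$$
If $2\eta\tau\le\sqrt n$, then every random point $z^+\in K'$, however it depends on the $u_i$, satisfies
$$\mathbb E\big|\langle\xi,S_z^{-1}(z^+-z)\rangle\big|\le\frac{\mathbb ED(z^+,z)}{2\eta}+2\eta\tau^2+\frac1T .$$

*Proof.* We may assume $r>0$. Let $|\cdot|$ be the norm of Lemma 1(c) for $p=(2\eta\tau)^2$.

Let $u_i'$ be independent copies of the $u_i$. By Jensen's inequality, replacing $I$ by $u_i'u_i'^\top$ cannot decrease $\mathbb E|\xi|^q$ for $q\ge1$. The vectors $u_i^\pm=(u_i\pm u_i')/\sqrt2$ are independent standard Gaussians, and
$$u_iu_i^\top-u_i'u_i'^\top=u_i^+(u_i^-)^\top+u_i^-(u_i^+)^\top .$$
Moreover, $\sum_iu_i^+\langle u_i^-,r_i\rangle$ is distributed as $Z\,(\sum_i\langle u_i^-,r_i\rangle^2)^{1/2}$, with independent factors. The $L^q$ norm of a seminorm of a Gaussian vector is at most $C\sqrt q$ times its mean. Therefore
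$$(\mathbb E|\xi|^q)^{1/q}\le\frac2b\cdot C\sqrt q\,\ell^2\sqrt n\cdot C\sqrt q\,r\sqrt b\le Cq\ell^2r\sqrt{n/b},$$
with a constant that does not depend on $p$.

Take $q=2\ln(60n^2T^2)\le C\ell$. For $C_2$ large enough, Markov's inequality gives $\Pr(|\xi|>\tau)\le e^{-q}$. When $|\xi|\le\tau$, Lemma 1(c) applied to $\pm\xi$ gives the bound $2\eta\tau^2+D(z^+,z)/(2\eta)$.

Finally, $\mathbb E\|\xi\|^2\le(n+1)r^2/b\le9$. By Lemma 1(a) and the Cauchy–Schwarz inequality, the event $|\xi|>\tau$ contributes at most $60n^2Te^{-q/2}=1/T$. ∎

The two lemmas fit together when the long step size exceeds the short one by a factor of about $n/b$.

**Proposition 1.** Assume (4), and set $\eta=\rho b/(32C_2^2\ell^6n)$. Then OASD satisfies
$$R(T)\le C\Big(\frac{\ell^7nN}\rho+\frac{\rho B^2V}n+B\Big).$$

*Proof.* For the analysis, put $g_t=g_T$ for $t>T$ and let the algorithm continue. Let $J=\lceil T/B\rceil+1\le2T$, and let $\bar g_j$ be the average loss vector of block $j$. Put $\Delta_j=\bar g_j-\bar g_{j-2}$ for $j\ge3$.

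Let $\omega_j$ be the diameter of the set of loss vectors in blocks $\max(1,j-2),\dots,j+1$. Each such window has at most $4B$ increments, and each increment lies in at most four windows. By the Cauchy–Schwarz inequality,
$$\sum_j\omega_j^2\le16BV.\tag{7}$$

Restricting the comparator to $x\in K'$ costs at most $2$. For such $x$, define
$$\mathcal L=\sum_{j=1}^J\langle\bar g_{j+1},y_j-z_j\rangle,\qquad
\mathcal S=\sum_{j=1}^J\langle\bar g_j,z_{j+1}-x\rangle+\sum_{j=3}^J\langle\Delta_j,z_{j-1}-x\rangle .$$
After cancellation, $\mathcal S$ differs from $\sum_{j=1}^J\langle\bar g_{j+1},z_j-x\rangle$ by four terms, each at most $2$ in absolute value. Blocks $2,\dots,J+1$ differ from rounds $1,\dots,T$ in at most $4B$ rounds. Hence
$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le B(\mathcal L+\mathcal S+16).\tag{8}$$

*The long steps.* Let $\mathcal H_j$ be the randomness drawn before block $j$, which determines $z_j$. Write $S_j=S_{z_j}$ and $\alpha_j=\mathbb E\|S_j\bar g_{j+1}-m_j\|^2$. Condition on $\mathcal H_j$ and on the labels of block $j$. Lemma 2, with $\gamma=S_j\bar g_{j+1}$ and $\delta=\omega_j/\sqrt n$, gives
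$$\mathbb E\mathcal L\le\sum_{j=1}^J\Big(-\frac\rho8\alpha_j+\frac{\rho\omega_j^2}{2n}+\frac1T\Big).\tag{9}$$

*The short steps.* Let $\tilde g_j$ be the average loss vector of the quarter labelled $2$. Then $\hat g_j=\tilde g_j+S_j^{-1}\xi_j$, where $\xi_j$ is as in Lemma 3 with $r_i=S_jg^{(2)}_{j,i}-m_j$. The multiplier $m_j$ does not depend on the $u_{j,i}$, and the labels are uniform. Therefore
$$\mathbb E[\hat g_j\mid\mathcal H_j]=\bar g_j,\qquad\mathbb E[\hat\Delta_j\mid\mathcal H_{j-2}]=\Delta_j,\qquad\mathbb E\|\hat\Delta_j\|^2\le\Big(1+\frac{n+1}b\Big)\omega_j^2\le\frac{3n}b\omega_j^2 .$$
The first two identities imply
$$
\begin{aligned}
\mathbb E\langle\bar g_j,z_{j+1}-x\rangle&=\mathbb E\big[\langle\hat g_j,z_{j+1}-x\rangle+\langle\bar g_j-\hat g_j,z_{j+1}-z_j\rangle\big],\\
\mathbb E\langle\Delta_j,z_{j-1}-x\rangle&=\mathbb E\big[\langle\hat\Delta_j,z_{j+1}-x\rangle+\langle\Delta_j,z_{j-1}-z_{j-2}\rangle-\langle\hat\Delta_j,z_{j+1}-z_{j-2}\rangle\big].
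\end{aligned}
$$
Put $D_j=D(z_{j+1},z_j)$ and
$$\pi_j=\|\bar g_j-\tilde g_j\|+\|\Delta_{j+2}\|+\|\hat\Delta_j\|+\|\hat\Delta_{j+1}\|+\|\hat\Delta_{j+2}\|,$$
omitting terms with index above $J$. Sum the two identities over $j$, and apply (1) to the mirror steps. With Lemma 1(a), this gives
$$\mathbb E\mathcal S\le\frac{2n\ell}\eta+\sum_{j=1}^J\mathbb E\Big[\pi_j\|z_{j+1}-z_j\|+\big|\langle\xi_j,S_j^{-1}(z_{j+1}-z_j)\rangle\big|-\frac{D_j}\eta\Big].\tag{10}$$

For the first term in the bracket, strong convexity gives
$$\pi_j\|z_{j+1}-z_j\|\le\frac{D_j}{2\eta}+\frac{\eta\pi_j^2}n .$$
Here $\sum_j\mathbb E\pi_j^2\le55\frac nb\sum_j\omega_j^2$ and $\eta/b\le\rho/(32n)$.

For the second term, condition on $\mathcal H_j$, the labels and the $a_{j,i}$. Apply Lemma 3 with
$$r=\max_i\|r_i\|\le\min\Big\{\frac2{\sqrt n},\ \|S_j\bar g_{j+1}-m_j\|+\frac{\omega_j}{\sqrt n}\Big\}.$$
Its hypothesis holds because $2\eta\tau\le\rho\sqrt b/n\le\sqrt n$. Our choice of $\eta$ makes $2\eta\tau^2=\rho r^2/16$. So the second term has mean at most
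$$\frac{\mathbb ED_j}{2\eta}+\frac\rho8\Big(\alpha_j+\frac{\omega_j^2}n\Big)+\frac1T .$$

Substitute both bounds in (10) and add (9). The terms $D_j$ and $\alpha_j$ cancel, leaving
$$\mathbb E[\mathcal L+\mathcal S]\le\frac{2n\ell}\eta+\frac{3\rho}n\sum_j\omega_j^2+4 .$$
The claim follows from (7), (8) and $B/b=4/k$. ∎

It remains to choose the block length. Longer blocks allow a larger $\rho$, but they make the measurements older.

**Theorem 2.** $\mathcal R_{\rm sk}\le C\ell^8\,\Psi_{\rm sk}$.

*Proof.* Theorem 1 supplies the bounds $CT$ and $C\sqrt{NT}$. It also settles the case $N\le1024\ell$.

Otherwise let $B_*=(N^2/V)^{1/3}$, read as $\infty$ when $V=0$. Obtain $B$ by clipping $B_*$ to $[1024\ell,N]$ and rounding up to a multiple of four. Set
$$\rho=n\min\Big\{\frac{\sqrt{B/N}}{16w},\ \frac{\sqrt{N/V}}B\Big\}.$$
Then (4) holds, and Proposition 1 gives
$$R(T)\le C\Big(\ell^8\frac{N^{3/2}}{\sqrt B}+\ell^7B\sqrt{NV}+B\Big).$$
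We have $\min\{N,B_*\}\le B\le C\min\{N,\ell+B_*\}$. Since
$$N^{3/2}/\sqrt{B_*}=B_*\sqrt{NV}=N^{7/6}V^{1/6}$$
for $V>0$, the regret is at most $C\ell^8(N+N^{7/6}V^{1/6}+\sqrt{NV})$. For $V=0$ the same bound is immediate. ∎

## 5 Lower Bounds

Both lower bounds hide a small constant signal under slowly varying noise. With sketches, the learner can profit from the part of the noise it has recently measured, so we keep that part small. With partial derivatives, we make the noise orthogonal to the feasible set. It then masks the signal and offers no profit.

By Kashin's theorem [15], there is an absolute $\kappa\in(0,1)$ such that $\mathbb R^n$ has a subspace $E_0$ of dimension $\lfloor n/2\rfloor$ on which $\|x\|_1\ge2\sqrt{\kappa n}\,\|x\|$. Any $\kappa n$ coordinates of a unit vector contribute at most $\sqrt{\kappa n}$ to its $\ell_1$ norm. So a unit vector of $E_0$ has squared Euclidean norm at least $\kappa$ on the remaining coordinates. Writing $P_U$ for the orthogonal projection onto $U$, we conclude that
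$$\|P_{E_0^\perp}u\|^2\ge\kappa\|u\|^2\quad\text{whenever $u$ has at most $\kappa n$ nonzero entries.}\tag{11}$$

Let $\chi=\sqrt{1+\ln(T)/n}$ and $c_0=\kappa/9216$.

**Proposition 2.** Let $B$ and $J$ be positive integers, and suppose that $M=BJ$ satisfies $N\le M\le T$ and $M/B^2\le V$.

(a) If $(B-1)M\le c_0N^2$, then $\mathcal R_{\rm sk}\ge c\sqrt{NM}/\chi$, already for $K=\mathbb B$.

(b) If $2B\le\kappa N$, then $\mathcal R_{\rm pd}\ge c\sqrt{NM}/\chi$.

*Proof.* Let $E=\mathbb R^n$ in case (a) and $E=E_0$ in case (b). Put $d=\dim E\ge n/3$ and $K=E\cap\mathbb B$.

In case (b) this set has no interior, which is harmless. Given a learner on the body $\{x\in\mathbb B:\operatorname{dist}(x,E)\le\delta\}$, projecting its plays onto $E$ gives a learner on $K$ with at most $T\delta$ more regret. We may then let $\delta\to0$.

*The losses.* Set $\epsilon^2=\kappa N/(288M)\le1$, and draw $\theta\sim\mathcal N(0,\epsilon^2P_E/d)$. Independently draw $\zeta_0,\dots,\zeta_{J-1}$, with law $\mathcal N(0,I/n)$ in case (a) and $\mathcal N(0,P_{E^\perp}/n)$ in case (b). Define
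$$h_j=\theta+\zeta_j,\qquad\phi_{t,j}=\Big(1-\Big|\frac{t-1}B-j\Big|\Big)_+,\qquad g_t=\sum_{j=0}^{J-1}\phi_{t,j}h_j .$$
Thus $g_t$ interpolates linearly through $h_0,\dots,h_{J-1},0$, and it vanishes for $t>M$. The weights $W_t=\sum_j\phi_{t,j}$ sum to at least $M/2$. We enforce the norm and variation constraints at the end.

*The information about $\theta$.* We strengthen the feedback: a direction $u$ used in round $t$ reveals $\langle u,h_j\rangle$ for each $j$ with $\phi_{t,j}>0$. Let $\mathcal F_t$ contain the learner's random seed and everything revealed before round $t$. Let $U_j$ be the span of the directions applied to $h_j$ by then.

Each $h_j$ has positive weight in at most $2B-1$ rounds, and at most two have positive weight in any round. Hence
$$\dim U_j\le2Bk,\qquad\sum_j\dim U_j\le2kM,\qquad\dim U_j\le2(B-1)k\ \text{ if }\phi_{t,j}>0 .$$
Each direction is a function of the seed and of earlier answers. By induction on the queries, the posterior given $\mathcal F_t$ is the Gaussian prior conditioned on the values $P_{U_j}h_j$, as if the $U_j$ had been fixed in advance.

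On $U_j$, the prior covariance of $\zeta_j$ is at least $\kappa/n$. In case (b) this follows from (11). So the posterior precision of $\theta$ on $E$ is $(d/\epsilon^2)I+F$, where $F\succeq0$ and $\operatorname{tr}F\le2nkM/\kappa$.

Let $\hat\theta_t=\mathbb E[\theta\mid\mathcal F_t]$. Using $(a+x)^{-1}\ge a^{-1}-xa^{-2}$,
$$\mathbb E\|\hat\theta_t\|^2=\epsilon^2-\mathbb E\operatorname{tr}\Big(\frac d{\epsilon^2}I+F\Big)^{-1}\le\frac{\epsilon^4}{d^2}\cdot\frac{2nkM}\kappa\le\frac{18\epsilon^4M}{\kappa N}=\frac{\epsilon^2}{16}.$$
Therefore $\mathbb E\langle\theta,x_t\rangle\ge-\epsilon/4$.

*The profit from the noise.* In case (b), $\langle\zeta_j,x_t\rangle=0$. In case (a), given $\mathcal F_t$ and $\theta$, the vector $P_{U_j}\zeta_j$ is known and the rest of $\zeta_j$ has law $\mathcal N(0,P_{U_j^\perp}/n)$. So, whenever $\phi_{t,j}>0$,
$$\mathbb E\|P_{U_j}\zeta_j\|^2=1-\mathbb E\|P_{U_j^\perp}\zeta_j\|^2=\frac{\mathbb E\dim U_j}n\le\frac{2(B-1)}N\le\frac{\epsilon^2}{16}.$$
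It follows that $\mathbb E\langle\zeta_j,x_t\rangle=\mathbb E\langle P_{U_j}\zeta_j,x_t\rangle\ge-\epsilon/4$.

In both cases, the learner's expected loss in round $t$ is at least $-W_t\epsilon/2$. The comparator $-\theta/\|\theta\|$ has expected loss $-W_t\mathbb E\|\theta\|\le-W_t\epsilon\sqrt{2/\pi}$. The regret, averaged over the losses, is thus at least $\epsilon M/8$.

*The constraints.* Let $H=\max_j\|h_j\|$. Each $h_j$ has covariance at most $4I/n$, so
$$\Pr(H>2+2s/\sqrt n)\le Te^{-s^2/2},\qquad\mathbb EH^2\le4T .$$
The regret is at most $2MH$, and $\epsilon\ge c/\sqrt T$. Take $s=C\sqrt{\ln(eT)}$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $\epsilon M/16$.

Some realization with $H\le C\chi$ therefore has expected regret at least $\epsilon M/16$. It has at most $M$ nonzero increments, each of norm at most $2H/B$. Dividing it by $2C\chi$ gives losses in $\mathbb B$ with variation at most $M/B^2$ and regret at least $c\sqrt{NM}/\chi$. This scaling is deterministic, so it does not affect the information available to the learner. ∎

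**Theorem 3.** $\mathcal R_{\rm sk}\ge c\,\Psi_{\rm sk}/\chi$ and $\mathcal R_{\rm pd}\ge c\,\Psi_{\rm pd}/\chi$.

*Proof.* We first show that $\mathcal R_{\rm sk}\ge c\min\{T,N\}$. Take $K=\mathbb B$ and constant losses $g_t=\theta\sim\mathcal N(0,I/n)$. The regret of each round lies in $[0,2\|\theta\|]$.

Before round $t$, the learner has seen $\theta$ on a subspace of dimension at most $k(t-1)$. As in the preceding proof, $\mathbb E\|\hat\theta_t\|^2\le(t-1)/N$. Each round $t\le\lceil N/4\rceil$ thus has expected regret at least $\sqrt{2/\pi}-1/2>1/4$. The event $\|\theta\|>16$ accounts for at most $1/8$ of this. Dividing the losses by $16$ proves the claim.

Up to constants, $\Psi_{\rm sk}$ is the largest value of $\min\{T,\sqrt{NM_0}\}$ over
$$M_0=\min\{T,N\},\qquad M_0=\min\{T,V\},\qquad M_0=\min\{T,N^{4/3}V^{1/3}\}.$$
For $\Psi_{\rm pd}$, the corresponding choices are $\min\{T,N\}$ and $\min\{T,N^2V\}$. The bound just proved covers every $M_0\le C_3N$, for any fixed $C_3$. So we assume $M_0>C_3N$, with $C_3$ large, and treat three cases.

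1. Let $M_0=\min\{T,V\}$. Take $B=1$ and $M=\lfloor M_0\rfloor$, and use Proposition 2(a).

2. Let $M_0=\min\{T,N^{4/3}V^{1/3}\}$. If $V>N^2$, case 1 is stronger. Otherwise take $B=\lceil(N^2/V)^{1/3}\rceil\le2(N^2/V)^{1/3}$, and let $M$ be the largest multiple of $B$ not exceeding $c_0M_0/2$. Then $BM\le c_0N^2$ and $M/B^2\le V$. Also $B\le N$, because $V>C_3^3/N$. Use Proposition 2(a).

3. Let $M_0=\min\{T,N^2V\}$, with partial derivatives. If $N<2/\kappa$, then $\Psi_{\rm pd}\le C\Psi_{\rm sk}$ and the sketch bound suffices. Otherwise take $B=\lfloor\kappa N/2\rfloor\ge\kappa N/4$, and let $M$ be the largest multiple of $B$ not exceeding $\kappa^2M_0/16$. Then $M/B^2\le V$. Use Proposition 2(b).

In each case $B\le N$. For $C_3$ large enough, we therefore have $\max\{N,cM_0\}\le M\le T$. Proposition 2 then applies and gives $c\sqrt{NM_0}/\chi$. ∎

In the two-point bandit problem, the learner submits two points of $K$, observes both losses and pays their average.

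**Corollary 1.** Up to a factor polynomial in $\ln(enT)$, the minimax regret of two-point bandits with linear losses is
$$\min\{T,\ \sqrt{nT},\ n+n^{7/6}V^{1/6}+\sqrt{nV}\}.$$

*Proof.* A two-point learner is a sketch learner with $k=2$ that plays the midpoint of its two points. So Theorem 3 gives the lower bound.

For the upper bound, run the learner of Theorem 2 with $k=1$. When it plays $x$ and queries $u$, let $x'=z_1+(1-1/T)(x-z_1)$, which is interior to $K$. Submit $x'\pm\delta u$, with $\delta>0$ small enough that both points are feasible. The two losses determine $\langle g_t,u\rangle$ exactly, and the total extra regret is at most $2$. ∎

## 6 Conclusion

We have characterized, up to logarithmic factors, the gradient-variation regret of online linear optimization from $k$ partial derivatives and from $k$-dimensional sketches, for all $n$, $k$, $T$ and $V$. The two kinds of feedback have the same worst-case rate. For slowly drifting losses they differ by a factor of up to $n/k$.

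Our upper bounds concern linear losses and an oblivious adversary, and their tuning uses $V$. The lower bounds carry over to smooth convex losses, but we have not determined how the minimax rate depends on a smoothness constant. We have also not optimized the power of the logarithm, nor analyzed the running time of OASD, which is stated with an exact entropic barrier.
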